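# A Sharp Lower Bound for the Largest Entry of a Sample Correlation Matrix without Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the $p$ columns of an $n\times p$ matrix be independent copies of a stationary ergodic sequence with mean zero and variance one, and let $L_n$ be the largest absolute sample correlation between two columns. For $p\to\infty$ and $\log p=o(n)$, we prove that $\sqrt{n/\log p}\,L_n$ exceeds every constant below $2\sigma_\Pi$ with probability tending to one. Here $\sigma_\Pi^2$ is the sum of the squared autocovariances that remain after the conditional mean given the Pinsker σ-field is subtracted. In particular, the lower half of the logarithmic law of Zhao and Zhang holds, with the same constant, under α-mixing with no rate and with only two moments. The constant $\sigma_\Pi$ is positive exactly when the sequence has positive entropy. At zero entropy we obtain weakly mixing sequences for which, in polynomial dimension and along a subsequence, $L_n$ is at most an arbitrarily slowly growing multiple of $n^{-1/2}$.

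**Keywords:** sample correlation matrices; coherence; mixing sequence; Pinsker σ-field; moderate deviations

**MSC:** 60F15; 60F10; 37A35

## 1. Introduction

The largest sample correlation is a standard statistic for testing independence in high dimension. Under the name coherence, it also measures the quality of a compressed sensing matrix. Let $\mathbf X_n=(X_{k,i})$ be an $n\times p$ matrix, $p=p_n$, with columns $X^{(1)},\dots,X^{(p)}$. Put $\mathrm e=(1,\dots,1)'$ and $J=I-n^{-1}\mathrm e\mathrm e'$. The statistic is

$$L_n=\max_{1\le i<j\le p}|\rho_{ij}|,\qquad \rho_{ij}=\frac{\langle JX^{(i)},JX^{(j)}\rangle}{\|JX^{(i)}\|\,\|JX^{(j)}\|},$$

with $0/0=0$. Taking $J=I$ instead gives the uncentered coherence $\tilde L_n$.

Jiang [1] found the logarithmic law for independent entries. The following form is contained in Li and Rosalsky [2].

**Theorem 1.** *Let $\{X_{k,i}\}$ be i.i.d. and nondegenerate, with $EX_{1,1}^6<\infty$. If $p_n\asymp n$, then $\sqrt{n/\log n}\,L_n\to2$ a.s.*

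Zhao and Zhang [3] allowed dependence between the rows.

**Theorem 2.** *Let the columns be i.i.d., and let the rows be strictly stationary and α-mixing with $\alpha(n)=O(e^{-n})$. Suppose that $p_n\asymp n^\tau$ with $\tau>0$, that $EX_{1,1}=0$ and $EX_{1,1}^2=1$, and that $E|X_{1,1}|^{12+16\tau+\varepsilon}<\infty$ for some $\varepsilon>0$. Then*

$$\sqrt{\frac n{\log p_n}}\,L_n\to2\sigma\quad a.s.,\qquad \sigma^2=\lim_{n\to\infty}\frac1nE\Big(\sum_{k=1}^nX_{k,1}X_{k,2}\Big)^2 .$$

For independent entries, Refs. [4,5] weakened the moment conditions for the limiting distribution, and Refs. [6,7] treated exponentially growing dimension. For dependent rows, limiting distributions were obtained under φ-mixing in [8] and under α-mixing in [9]. Recall that a stationary sequence is α-mixing if

$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_k,k\le0),\ B\in\sigma(X_k,k\ge n)\}\to0 .$$

Since $\sigma\ge1$, the dependence allowed in Theorem 2 never lowers the coherence. Algebraic matrices with polynomially many columns, on the other hand, can have coherence $O(n^{-1/2})$, the order of the Welch bound [10]. We ask how much stationary dependence is needed before the coherence can fall below the level in Theorem 2. The usual blocking and normal approximation do not answer this. The relevant probabilities are of order $p^{-2}$, and without a mixing rate the approximation errors can be far larger.

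We show that no α-mixing sequence with finite variance falls below that level, and that positive entropy alone forces the factor $\sqrt{\log p}$. To our knowledge, no lower bound of this order was known for general mixing sequences without a rate.

The closest work on the method concerns inner products of independent vectors. Chakrabarti and Regev [11] proved anti-concentration at scale $\sqrt n$ on large subsets of the discrete cube, and Rao and Yehudayoff [12] obtained pointwise bounds. The device of revealing one vector forwards and the other backwards, used in Lemma 6, appears in [12]. Jiang, Lee and Vempala [13] studied inner products of log-concave vectors through Eldan's stochastic localization [14], and our conditioning on noisy observations is in that spirit. Here we need a tail bound with the exact Gaussian exponent throughout the moderate deviation range.

Section 2 states the results. Section 3 collects general tools, and Section 4 contains the proofs. Section 5 gives an application to compressed sensing and examples on sharpness.

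## 2. Main Result

**Assumption 1.** *$T$ is an invertible, ergodic, measure-preserving transformation of a standard probability space $(\Omega,\mathcal A,\mu)$, and $X_k=X_0\circ T^k$, where $EX_0=0$ and $EX_0^2=1$.*

**Assumption 2.** *For each $n$, the $p_n\ge2$ columns of $\mathbf X_n$ are independent copies of $(X_1,\dots,X_n)'$.*

**Remark 1.** Every standardized stationary ergodic sequence can be represented as in Assumption 1. Nothing is assumed about the joint law of the matrices for different $n$.

Let $\Pi$ be the Pinsker σ-field, that is, the largest invariant σ-field on which $T$ has zero entropy. Put $X_k^\circ=X_k-E(X_k|\Pi)$ and

$$\sigma^2=\sum_{k\in\mathbb Z}(EX_0X_k)^2\in[1,\infty],\qquad \sigma_\Pi^2=\sum_{k\in\mathbb Z}(EX_0^\circ X_k^\circ)^2\in[0,\infty].$$

The first quantity agrees with $\sigma^2$ in Theorem 2.

**Theorem 3.** *Under Assumptions 1 and 2, let $p_n\to\infty$ and $\log p_n=o(n)$. For every $0<c<\sigma_\Pi$ there is $\gamma>0$ such that, for all large $n$,*

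$$P\Big(L_n\le2c\sqrt{\frac{\log p_n}{n}}\Big)\le\exp(-p_n^\gamma).\tag{1}$$

*If also $\log p_n/\log\log n\to\infty$, then*

$$\liminf_{n\to\infty}\sqrt{\frac n{\log p_n}}\,L_n\ge2\sigma_\Pi\quad a.s.\tag{2}$$

*The same statements hold for $\tilde L_n$.*

**Corollary 1.** *Under the hypotheses of Theorem 3, the following hold.*

*(i) If $(X_k)$ is α-mixing, or is a stationary measurable function of a two-sided i.i.d. sequence, then $\sigma_\Pi$ can be replaced by $\sigma$.*

*(ii) The constant $\sigma_\Pi$ is positive if and only if $(X_k)$ has positive Kolmogorov–Sinai entropy.*

**Theorem 4.** *Let $0<\ell_n\to\infty$. There are integers $n_j\to\infty$ and a stationary, weakly mixing sequence of zero entropy, with values $\pm1$ and mean zero, that have the following property. If Assumption 2 holds and $p_n=O(n^\tau)$ for some $\tau$, then almost surely*

$$\max(L_n,\tilde L_n)\le\ell_n/\sqrt n\qquad\text{for }n=n_j\text{ and all large }j.$$

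**Remark 2.** The bound (2) is attained under the hypotheses of Theorem 2. Example 2 shows that it is also best possible for each value $\sigma_\Pi\in(0,1)$. A matching upper bound cannot hold in this generality, since even for independent entries the full law requires more moments [7].

## 3. Preliminaries

We write $H$, $I$ and $D(Q\|P)$ for entropy, mutual information and relative entropy, with natural logarithms. We use Pinsker's inequality in the form $|E_Qg-E_Pg|^2\le2B^2D(Q\|P)$ for $|g|\le B$, and the entropy inequality $E_Qg\le D(Q\|P)+\log E_Pe^g$.

**Lemma 1.** *Let $\xi$ take finitely many values, let $\xi_k=\xi\circ T^k$, and let $\mathcal W$ be an invariant σ-field.*

*(i) The sequence $L^{-1}H(\xi_m,\xi_{2m},\dots,\xi_{Lm}|\mathcal W)$ converges to its infimum $h(T^m,\xi|\mathcal W)$, which equals $H(\xi_0|\xi_{-m},\xi_{-2m},\dots,\mathcal W)$.*

*(ii) $h(T^m,\xi|\Pi)\to H(\xi|\Pi)$ as $m\to\infty$.*

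*(iii) $\Pi$ is trivial for the shift of a stationary sequence whose past tail σ-field is trivial. In the product of a Bernoulli shift and an ergodic system of zero entropy, $\Pi$ is the σ-field of the second factor.*

**Proof of Lemma 1.** These are classical; see [15] and [16, Chapters 14 and 18]. For (ii), conditioning on $\Pi$ does not change entropy rates, so

$$H(\xi|\Pi)\ge h(T^m,\xi|\Pi)=h(T^m,\xi)\ge H(\xi_0|\xi_k,k\le-m).$$

The limit of the right side is at least $H(\xi|\Pi)$, because the tail of $(\xi_k)$ is contained in $\Pi$. □

**Lemma 2.** *Let $Q\ll P$, and let $(\mathcal H_k)_{k\in\mathbb Z}$ be increasing σ-fields. For $k$ in a set of at most $n$ integers, let $g_k$ be $\mathcal H_{k+m}$-measurable, with $|g_k|\le B$ $P$-a.s. Then*

$$\sum_kE_Q\big|E_Q(g_k|\mathcal H_k)-E_P(g_k|\mathcal H_k)\big|\le B\sqrt{2mn\,D(Q\|P)} .$$

**Proof of Lemma 2.** We may assume $D(Q\|P)<\infty$. Let $D_k$ be the relative entropy of the restrictions to $\mathcal H_k$. It is nondecreasing and lies in $[0,D(Q\|P)]$. By the conditional Pinsker inequality and the chain rule, the square of the $k$th term is at most $2B^2(D_{k+m}-D_k)$. These differences sum to at most $mD(Q\|P)$. Apply the Cauchy–Schwarz inequality. □

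The next lemma is a variant of Cramér's change of measure. It requires no upper bound on the individual increments.

**Lemma 3.** *Fix $K,v,c,C>0$. For each large $n$, let $\Delta_1,\dots,\Delta_n$ be martingale differences for a filtration $(\mathcal G_k)$, with sum $S$, such that*

$$P\Big(\sum_{k=1}^n\min(\Delta_k^2,K^2)\le vn\Big)\le Ce^{-cn},\qquad Ee^{S^2/(Cn)}\le C .$$

*If $0<w<v$, $t=t_n\to\infty$ and $t^2=o(n)$, then $e^{t^2/2}P(S>t\sqrt{wn})\to\infty$.*

**Proof of Lemma 3.** Choose $u\in(w,v)$ and $\lambda\in(0,1)$ with $\lambda\sqrt u>\sqrt w$. Let $\psi(s)=\max(-K,\min(s,K))$ and $q_k=E(\psi(\Delta_k)^2|\mathcal G_{k-1})$. By Azuma's inequality,

$$P\Big(\sum q_k\le un\Big)\le Ce^{-cn}+e^{-(v-u)^2n/(2K^4)}.\tag{3}$$

Put $I_k=1\{q_1+\dots+q_{k-1}\le un\}$ and $V=\sum I_kq_k$. Then $V\le un+K^2$, and $V>un$ whenever $\sum q_k>un$. Define

$$\xi_k=I_k\big(\psi(\Delta_k)-E(\psi(\Delta_k)|\mathcal G_{k-1})\big),\qquad \theta=\frac{\lambda t}{\sqrt{un}},\qquad \frac{dQ}{dP}=\prod_{k=1}^n(1+\theta\xi_k)=e^{\mathcal L}.$$

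Since $|\xi_k|\le2K$ and $\theta\to0$, $Q$ is a probability measure for large $n$. Taylor's formula gives, uniformly in $k$,

$$E_Q(\log(1+\theta\xi_k)|\mathcal G_{k-1})\le(\tfrac12+o(1))\theta^2I_kq_k,\qquad E_Q(\log^2(1+\theta\xi_k)|\mathcal G_{k-1})\le2\theta^2I_kq_k .$$

Under $Q$, the predictable part of $\mathcal L$ is therefore at most $(1+o(1))\lambda^2t^2/2$, and its martingale part has variance $O(t^2)$. Hence $D(Q\|P)=O(t^2)$ and $Q(\mathcal L>\lambda t^2/2)\to0$. Together with (3) and $t^2=o(n)$, this gives $Q(V\le un)\to0$.

Because $E(\Delta_k|\mathcal G_{k-1})=0$ and $s\psi(s)\ge\psi(s)^2$,

$$E_Q(\Delta_k|\mathcal G_{k-1})=\theta I_kE(\Delta_k\psi(\Delta_k)|\mathcal G_{k-1})\ge\theta I_kq_k .$$

Thus $E_QS\ge(1-o(1))\lambda t\sqrt{un}$. The entropy inequality gives $E_QS^2=O(nt^2)$. From

$$E_QS\le t\sqrt{wn}+(E_QS^2)^{1/2}\,Q(S>t\sqrt{wn})^{1/2}$$

we obtain $Q(S>t\sqrt{wn})\ge c_1>0$ for large $n$. Consequently $P(S>t\sqrt{wn})\ge(c_1-o(1))e^{-\lambda t^2/2}$. □

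The following lemma takes the place of the Chen–Stein method.

**Lemma 4.** *Let $\mathcal E\subset\Omega^2$ be symmetric and measurable, and let $\pi_0,\varrho\in(0,1)$. Suppose that $\mu^2(\mathcal E\cap A^2)\ge\varrho^2$ whenever $\mu(A)\ge1-\pi_0$. For $2N$ independent points with law $\mu$, the probability that no pair belongs to $\mathcal E$ is at most*

$$e^{-\pi_0N}+e^{-N\varrho}+(N\varrho)^{-2}+8(N\varrho)^{-1}.$$

**Proof of Lemma 4.** Let $A$ be the set of $\omega$ with $\mu\{\omega':(\omega,\omega')\in\mathcal E\}\le\varrho$.

Suppose that $\mu(A)<1-\pi_0$. Except with probability at most $e^{-\pi_0N}$, one of the first $N$ points lies outside $A$. Except with a further probability at most $e^{-N\varrho}$, the first such point forms a pair in $\mathcal E$ with one of the last $N$ points.

Otherwise $q=\mu^2(\mathcal E\cap A^2)\ge\varrho^2$. The number $Z$ of pairs in $\mathcal E\cap A^2$ satisfies $EZ\ge N^2q$ and $\operatorname{Var}Z\le EZ+8N^3\varrho q$. Apply Chebyshev's inequality. □

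## 4. Proofs

We first treat sequences that are adapted in both directions of time. A *pair of filtrations* for $(X_k)$ consists of increasing σ-fields $\mathcal F_k=T^{-k}\mathcal F_0$ and decreasing σ-fields $\mathcal F_k^*=T^{-k}\mathcal F_0^*$ such that $X_0$ is measurable for both $\mathcal F_0$ and $\mathcal F_0^*$. Put

$$\mathcal T=\bigcap_k\mathcal F_k,\qquad \mathcal T^*=\bigcap_k\mathcal F_k^*,\qquad d_j=E(X_j|\mathcal F_0)-E(X_j|\mathcal F_{-1})\quad(j\ge0).$$

In Lemmas 5 and 6, Assumption 1 holds with $EX_0^2=1$ relaxed to $EX_0^2<2$, and a pair of filtrations is given. Spectral densities refer to normalized Lebesgue measure on the circle. Their description by martingale projections is standard; compare [17].

**Lemma 5.** *The sequences $X_k-E(X_k|\mathcal T)$ and $X_k-E(X_k|\mathcal T^*)$ have spectral densities $f$ and $f^*$. As $M\to\infty$,*

$$\iint\operatorname{Var}\Big(\sum_{j=0}^Md_j(\omega)X_j\,\Big|\,\mathcal F_{M+1}^*\Big)(\omega')\,\mu(d\omega')\mu(d\omega)\to\int ff^*\in[0,\infty],\tag{4}$$

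*where $\omega$ is held fixed in the conditional variance.*

**Proof of Lemma 5.** Put $e_j=E(X_{-j}|\mathcal F_0^*)-E(X_{-j}|\mathcal F_1^*)$. Consider the square integrable $L^2(\mu)$-valued functions

$$\hat d(\lambda)=\sum_{j\ge0}d_je^{ij\lambda},\qquad \hat e(\lambda)=\sum_{j\ge0}e_je^{ij\lambda}.$$

The orthogonal expansion $X_0-E(X_0|\mathcal T)=\sum_{j\ge0}d_j\circ T^{-j}$ shows that the first sequence has covariance $\sum_jEd_jd_{j+k}$ at lag $k\ge0$. Thus $f=\|\hat d\|_2^2$. Likewise $f^*=\|\hat e\|_2^2$.

For $0\le j\le M$ we have $X_j-E(X_j|\mathcal F_{M+1}^*)=\sum_{l=j}^Me_{l-j}\circ T^l$, and terms with different $l$ are orthogonal. The left side of (4) therefore equals

$$\sum_{l=0}^M\Big\|\sum_{j=0}^ld_j\otimes e_{l-j}\Big\|_{L^2(\mu^2)}^2 .$$

The inner sums are the Fourier coefficients of the integrable function $\hat d\otimes\hat e$, whose squared norm is $ff^*$. Parseval's identity, valid in $[0,\infty]$, finishes the proof. □

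On $\Omega^2$ we write $X_k=X_k(\omega)$, $Y_k=X_k(\omega')$, $x=(X_1,\dots,X_n)$ and $y=(Y_1,\dots,Y_n)$. Then $\langle Jx,y\rangle=\langle x,y\rangle-\vartheta n\bar x\bar y$, with $\vartheta=1$ for $L_n$ and $\vartheta=0$ for $\tilde L_n$. The next lemma is the main step.

**Lemma 6.** *Let $0<w<\int ff^*$. There is $\pi_0>0$ such that, whenever $t\to\infty$, $t^2=o(n)$ and $\mu(A_n)\ge1-\pi_0$,*

$$e^{t^2/2}\,\mu^2\big\{(\omega,\omega')\in A_n^2:|\langle Jx,y\rangle|>t\sqrt{wn}\big\}\to\infty .$$

**Proof of Lemma 6.** Throughout, $n$ is large.

*Step 1: choice of constants.* Fix $v\in(w,\int ff^*)$. Let $\phi(s)=\min(s^2,K^2)$, and let $\kappa(\omega',\cdot)$ be a regular conditional law of $(X_0,\dots,X_M)$ given $\mathcal F_{M+1}^*$, with finite second moments. For $a\in\mathbb R^{M+1}$, put

$$\Phi(a,\omega')=\inf_{b\in\mathbb R}\int\phi(\langle a,z\rangle+b)\,\kappa(\omega',dz)\in[0,K^2].$$

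This function is measurable in $\omega'$ and continuous in $a$. As $K\to\infty$, it increases to the variance of $\langle a,z\rangle$ under $\kappa(\omega',\cdot)$. Indeed, it never exceeds that variance, near-minimizers $b$ stay bounded, and Fatou's lemma applies. Write $d=(d_0,\dots,d_M)$. By Lemma 5, we can fix $M$ and $K$ with $\iint\Phi(d(\omega),\omega')\,d\mu^2>v$.

Take finitely many nonnegative Lipschitz functions $g_i$ on $\mathbb R^{M+1}$, with supports of diameter at most $1/r$, whose sum is at most one everywhere and equals one on the ball of radius $r$. Put

$$\Phi_i(\omega')=\inf_{a\in\operatorname{supp}g_i}\Phi(a,\omega'),\qquad \Psi(a,\omega')=\sum_ig_i(a)\Phi_i(\omega').$$

Then $0\le\Psi\le\Phi$, and $\Psi\to\Phi$ pointwise as $r\to\infty$. Fix $r$ so large that

$$\sum_iEg_i(d)\,E\Phi_i=v+6\varepsilon\qquad\text{with }\varepsilon>0 .$$

The function $\Psi$ is Lipschitz in $a$, uniformly in $\omega'$. Let $\gamma_i=E(g_i(d)|\mathcal T)$. By reverse martingale convergence, we can fix $N$ such that

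$$\Upsilon=K^2\sum_i|E(g_i(d)|\mathcal F_{-N})-\gamma_i|$$

satisfies $E\Upsilon<\varepsilon$. Define

$$\Gamma_n=\sum_{k=1}^{n-M}\sum_i\gamma_i(T^k\omega)\Phi_i(T^k\omega'),\qquad F_n=\{\Gamma_n\ge(v+4\varepsilon)n\},\qquad \pi_0=\frac{\varepsilon}{8K^2}\le\frac1{48}.$$

Since $0\le\Gamma_n\le K^2n$ and $E\Gamma_n\ge(v+5\varepsilon)n$, we have $\mu^2(F_n)\ge8\pi_0$.

By the ergodic theorem, there are numbers $\delta_n\to0$ and sets $B_n\subset A_n$, with $\mu(B_n)\ge1-2\pi_0$, on which

$$\|x\|^2\le2n,\quad |\bar x|\le\delta_n,\quad \sum_{k=1}^n\Upsilon\circ T^k\le\varepsilon n,\quad \max_{1\le j\le M+1}\sum_{k=0}^nE(X_{k+j}^2|\mathcal F_k)\le2n.\tag{5}$$

*Step 2: a martingale with a sub-Gaussian sum.* Let $R\ge1$ be a constant, to be chosen in Step 3. We define two laws for $(\omega,\omega',W)\in\Omega^2\times\mathbb R^n$.

Under $P'$, the points $\omega,\omega'$ are independent with law $\mu(\cdot|B_n)$, and $W=x+RV$, where $V$ is independent of them and uniform on $[-1,1]^n$. We write $E'$ for expectation under $P'$.

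Under $\Lambda$, the variables $\omega,\omega',W_1,\dots,W_n$ are independent, $\omega$ and $\omega'$ have law $\mu$, and each $W_k$ has density

$$\frac{1}{2(R+\sqrt R)}\exp\Big(-\frac{(|s|-R)_+}{\sqrt R}\Big).$$

Since $|W_k|-R\le|X_k|$ under $P'$, (5) gives

$$\log\frac{dP'}{d\Lambda}\le\log4+\sum_{k=1}^n\frac{1+|X_k|}{\sqrt R}\le\frac{3n}{\sqrt R}.\tag{6}$$

Let $\mathcal G_k=\mathcal F_k\otimes\mathcal A\otimes\mathcal B(\mathbb R^n)$ for $k\in\mathbb Z$. For $1\le k\le j\le n$, put

$$a_{k,j}=E'(X_j|\mathcal G_k)-E'(X_j|\mathcal G_{k-1}),\qquad \Delta_k=\sum_{j=k}^na_{k,j}Y_j .$$

As $\omega'$ is independent of $(\omega,W)$, we may choose the $a_{k,j}$ to be everywhere defined functions of $(\omega,W)$ alone. The $\Delta_k$ are martingale differences under $P'$, with sum

$$S=\langle x,y\rangle-E'(\langle x,y\rangle|\mathcal G_0)=-R\big(\langle V,y\rangle-E'(\langle V,y\rangle|\mathcal G_0)\big).$$

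Given $y$, the variable $\langle V,y\rangle$ is sub-Gaussian with variance proxy $2n$, so $E'\exp(\langle V,y\rangle^2/(8n))\le2$. By convexity and Jensen's inequality,

$$E'\exp\big(S^2/(32R^2n)\big)\le2.\tag{7}$$

*Step 3: the quadratic variation.* We claim that, if $R$ is a sufficiently large constant,

$$P'\Big(F_n\cap\Big\{\sum_{k=1}^n\phi(\Delta_k)\le vn\Big\}\Big)\le e^{-n/R^4}.\tag{8}$$

Suppose not, and let $Q$ be $P'$ conditioned on this event. By (6),

$$D(Q\|P')\le n/R^4,\qquad D(Q\|\Lambda)\le4n/\sqrt R .$$

The constants in the $O$-terms below depend only on the choices made in Step 1.

First we identify the coefficients $a_{k,j}$ near the diagonal. Fix $1\le j\le M+1$ and sum over $0\le k\le n-j$. Lemma 2, applied to the variables $X_{k+j}-W_{k+j}$, which are bounded by $R$ under $P'$, gives

$$\sum_kE_Q|E'(X_{k+j}|\mathcal G_k)-E_Q(X_{k+j}|\mathcal G_k)|=O(n/R).$$

Truncating $X_{k+j}$ at the levels $\pm R^{1/8}$ changes it by at most $R^{-1/8}X_{k+j}^2$. Apply Lemma 2 to the truncated variables and the measures $Q$ and $\Lambda$, and bound the truncation errors by (5). Since $E_\Lambda(X_{k+j}|\mathcal G_k)=E(X_{k+j}|\mathcal F_k)$, we obtain

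$$\sum_kE_Q|E_Q(X_{k+j}|\mathcal G_k)-E(X_{k+j}|\mathcal F_k)|\le O(R^{1/8}\cdot nR^{-1/4})+4nR^{-1/8}.$$

For $j=0$, all these conditional expectations equal $X_k$. Hence $\mathbf a_k=(a_{k,k},\dots,a_{k,k+M})$ satisfies

$$\sum_{k=1}^{n-M}E_Q\|\mathbf a_k-d(T^k\omega)\|=O(nR^{-1/8}).\tag{9}$$

We have no comparable control of the other coefficients. To dispose of them, we reveal $\omega'$ backwards. Let $\mathcal G_k^*=\mathcal A\otimes\mathcal F_k^*\otimes\mathcal B(\mathbb R^n)$. For $k\le n-M$, the variable $\Delta_k$ is $\mathcal G_k^*$-measurable, and

$$\Delta_k=\langle\mathbf a_k,(Y_k,\dots,Y_{k+M})\rangle+b_k,$$

where $\mathbf a_k$ and $b_k$ are $\mathcal G_{k+M+1}^*$-measurable. Under $\Lambda$, the conditional law of $(Y_k,\dots,Y_{k+M})$ given that σ-field is $\kappa(T^k\omega',\cdot)$. Thus

$$E_\Lambda(\phi(\Delta_k)|\mathcal G_{k+M+1}^*)\ge\Phi(\mathbf a_k,T^k\omega')\ge\Psi(\mathbf a_k,T^k\omega').$$

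Lemma 2 in reversed time, followed by (9) and the Lipschitz property of $\Psi$, yields

$$E_Q\sum_{k=1}^n\phi(\Delta_k)\ge E_Q\sum_{k=1}^{n-M}\Psi(d(T^k\omega),T^k\omega')-O(nR^{-1/8}).$$

The $k$th term on the right is $\mathcal G_k$-measurable and lies in $[0,K^2]$. Its conditional expectation under $\Lambda$, given $\mathcal G_{k-N}$, is at least

$$\sum_i\gamma_i(T^k\omega)\Phi_i(T^k\omega')-\Upsilon(T^k\omega).$$

One more application of Lemma 2, together with (5) and $Q(F_n)=1$, gives

$$vn\ge E_Q\sum_{k=1}^n\phi(\Delta_k)\ge E_Q\Gamma_n-\varepsilon n-O(nR^{-1/8})\ge(v+3\varepsilon)n-O(nR^{-1/8}).$$

This is impossible for large $R$. Fix such an $R$; then (8) holds.

*Step 4: conclusion.* We have $P'(F_n)\ge\mu^2(F_n\cap B_n^2)\ge4\pi_0$. Also $F_n\in\mathcal G_0$, because every $\gamma_i\circ T^k$ is $\mathcal T$-measurable. Write

$$\langle Jx,y\rangle=S+b+\vartheta R\bar y\sum_kV_k,\qquad b=E'(\langle x,y\rangle|\mathcal G_0)-\vartheta\bar y\sum_kW_k .$$

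Let $\varsigma\in\{-1,1\}$ be the sign of the $\mathcal G_0$-measurable variable $b$, with $\varsigma=1$ if $b=0$. Then, $P'$-a.s.,

$$|\langle Jx,y\rangle|\ge\varsigma S-R\delta_n\Big|\sum_kV_k\Big| .$$

Under $P'(\cdot|F_n)$, the variables $\varsigma\Delta_k$ are martingale differences. By (7) and (8), they satisfy the hypotheses of Lemma 3. For $w'\in(w,v)$, it follows that $e^{t^2/2}P'(\varsigma S>t\sqrt{w'n})\to\infty$. Since $\delta_n\to0$, Hoeffding's inequality gives

$$P'\Big(R\delta_n\Big|\sum_kV_k\Big|>(\sqrt{w'}-\sqrt w)\,t\sqrt n\Big)\le2e^{-t^2}.$$

The lemma follows, because $B_n\subset A_n$ and $\mu(B_n)^2\ge1/4$. □

The tail σ-fields of a real-valued sequence can be much larger than $\Pi$. The next lemma corrects this at the cost of a small sub-Gaussian perturbation. We pass to the product of $\Omega$ with the shift of an i.i.d. standard normal sequence $(\eta_k)$. The product is ergodic, and we keep the notation $(\Omega,\mu,T)$ for it. The symbols $\Pi$ and $X_k^\circ$ still refer to the original system.

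**Lemma 7.** *Under Assumption 1, let $0<\delta<1/4$. On the product there is a sequence $\tilde X_k=\tilde X_0\circ T^k$, with $E\tilde X_0=0$ and $E\tilde X_0^2<2$, and a pair of filtrations for it, such that*

$$E\exp\Big(\sum_{k=1}^nu_k(X_k-\tilde X_k)\Big)\le e^{2\delta^2\|u\|^2}\qquad(n\ge1,\ u\in\mathbb R^n),\tag{10}$$

$$\|\tilde X_0-E(\tilde X_0|\mathcal T)-X_0^\circ\|_2\le4\delta,\qquad \|\tilde X_0-E(\tilde X_0|\mathcal T^*)-X_0^\circ\|_2\le4\delta.\tag{11}$$

**Proof of Lemma 7.** On the original space, choose a finite-valued $\xi$ with $\|X_0-\xi\|_2\le\delta$. Let $|\xi|\le B$ and $\beta=\delta^2/(4B^2)$. By Lemma 1(ii), choose $m$ with $h(T^m,\xi|\Pi)\ge H(\xi|\Pi)-\beta$. Then choose a finite-valued $\zeta$ on the original space with

$$\|X_0-\zeta\|_2^2\le\min(\delta^2,\,2\delta^2\beta/m).$$

Define

$$U_k=X_k-\zeta_k+\delta\eta_k,\qquad \mathcal W=\Pi\vee\sigma(U_k,k\in\mathbb Z),\qquad \tilde X_k=\zeta_k+E(X_k-\zeta_k|\mathcal W).$$

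With $\chi_k=(\xi_k,\zeta_k)$, put $\mathcal F_k=\mathcal W\vee\sigma(\chi_j,j\le k)$ and $\mathcal F_k^*=\mathcal W\vee\sigma(\chi_j,j\ge k)$. Clearly $E\tilde X_0=0$ and $\|X_0-\tilde X_0\|_2\le\delta$. Moreover,

$$X_k-\tilde X_k=-\delta\big(\eta_k-E(\eta_k|\mathcal W)\big),$$

so (10) follows from the Cauchy–Schwarz and Jensen inequalities.

Let $\xi^L=(\xi_m,\dots,\xi_{Lm})$. Given the point of the original space, $(U_1,\dots,U_{Lm})$ is normal with covariance $\delta^2I$. Comparing this law with $N(0,\delta^2I)$ in relative entropy gives

$$I(\xi^L;U_1,\dots,U_{Lm}|\Pi)\le\frac{Lm\|X_0-\zeta\|_2^2}{2\delta^2}\le L\beta .$$

Hence $H(\xi^L|\Pi,U_1,\dots,U_{Lm})\ge L(H(\xi|\Pi)-2\beta)$. For fixed $r$, the chain rule and stationarity bound the left side above by

$$L\,H(\xi_0|\xi_{-m},\xi_{-2m},\dots,\xi_{-rm},\Pi,U_{-rm},U_{-rm+1},\dots,U_{rm})+O(1).$$

Letting $L\to\infty$ and then $r\to\infty$, we obtain

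$$h(T^m,\xi|\mathcal W)\ge H(\xi|\Pi)-2\beta.\tag{12}$$

By Lemma 1(i) and the chain rule,

$$I(\xi^L;\mathcal F_0|\mathcal W)\le I(\chi_1,\dots,\chi_{Lm};\mathcal F_0|\mathcal W)=H(\chi_1,\dots,\chi_{Lm}|\mathcal W)-Lm\,h(T,\chi|\mathcal W)=o(L).$$

Since $\mathcal T$ is invariant and contained in $\mathcal F_0$,

$$L\,H(\xi|\mathcal T)\ge H(\xi^L|\mathcal T)\ge H(\xi^L|\mathcal F_0)=H(\xi^L|\mathcal W)-o(L).$$

With (12), this gives $H(\xi|\mathcal T)\ge H(\xi|\Pi)-2\beta$. As $\Pi\subset\mathcal T$, Pinsker's inequality yields

$$\|E(\xi|\mathcal T)-E(\xi|\Pi)\|_2^2\le4B^2\beta=\delta^2 .$$

Together with $\|\tilde X_0-\xi\|_2\le2\delta$ and $\|X_0-\xi\|_2\le\delta$, this proves the first half of (11). The second half follows on replacing $T$ by $T^{-1}$, which changes neither $\Pi$ nor the entropy rates. □

**Proof of Theorem 3.** Choose $c<c_1<c_2<c_3<\sigma_\Pi$ with $c_2\le2c_1$. Let $f_\delta$ and $f_\delta^*$ be the densities of Lemma 5 for the sequence $\tilde X$ of Lemma 7.

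The spectral measure of a function depends continuously on that function, from $L^2(\mu)$ to total variation. By (11), $X^\circ$ therefore has a spectral density $f^\circ$, and both $f_\delta$ and $f_\delta^*$ tend to $f^\circ$ in $L^1$ as $\delta\to0$. Fatou's lemma, applied along a.e. convergent subsequences, gives

$$\liminf_{\delta\to0}\int f_\delta f_\delta^*\ge\int(f^\circ)^2=\sigma_\Pi^2 .$$

Fix $\delta$ with $\int f_\delta f_\delta^*>c_3^2$ and $8\delta<c_3-c_2$. Let $\pi_0$ be given by Lemma 6 for $\tilde X$ and $w=c_3^2$. Set

$$t=2(c/c_1)\sqrt{\log p},\qquad G_n=\{\|x\|^2\le(c_2/c_1)n,\ \|\tilde x\|^2\le2n\}.$$

Then $t\to\infty$, $t^2=o(n)$ and $\mu(G_n)\to1$. We have

$$\langle Jx,y\rangle-\langle J\tilde x,\tilde y\rangle=\langle x-\tilde x,Jy\rangle+\langle J\tilde x,y-\tilde y\rangle .$$

By independence and (10), each term on the right exceeds $4\delta t\sqrt n$ in absolute value on a subset of $G_n^2$ of measure at most $2e^{-t^2}$. On the rest of $G_n^2$, the inequality $|\langle J\tilde x,\tilde y\rangle|>c_3t\sqrt n$ implies $|\langle Jx,y\rangle|>c_2t\sqrt n$. The pair then belongs to

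$$\mathcal E_n=\Big\{\frac{|\langle Jx,Jy\rangle|}{\|Jx\|\,\|Jy\|}>\frac{c_1t}{\sqrt n}=2c\sqrt{\frac{\log p}n}\Big\}.$$

Apply Lemma 6 to $A_n\cap G_n$, where $A_n$ is any sequence of sets with $\mu(A_n)\ge1-\pi_0/2$. Since the sequence is arbitrary, for all large $n$ we have

$$\mu^2(\mathcal E_n\cap A^2)\ge e^{-t^2/2}\qquad\text{whenever }\mu(A)\ge1-\pi_0/2 .$$

Put $3\gamma=1-(c/c_1)^2$, $\varrho=e^{-t^2/4}=p^{-1+3\gamma}$ and $N=\lceil p^{1-2\gamma}\rceil$. Then $N\varrho\to\infty$. By Lemma 4, for large $n$ a group of $2N$ columns contains no pair in $\mathcal E_n$ with probability at most $e^{-1}$. There are at least $p^\gamma$ disjoint groups, and they are independent. This proves (1).

If $\log p_n/\log\log n\to\infty$, the bounds (1) are summable, and (2) follows from the Borel–Cantelli lemma. The argument covers both choices of $J$. □

**Proof of Corollary 1.** An α-mixing sequence has a trivial past tail, and so does an i.i.d. sequence. Take $T$ to be the corresponding shift. Then $\Pi$ is trivial by Lemma 1(iii), which proves (i). For (ii), $\sigma_\Pi=0$ if and only if $X_0$ is $\Pi$-measurable. This holds exactly when the factor generated by $(X_k)$ has zero entropy. □

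**Proof of Theorem 4.** We combine a category argument with Legendre sequences of polynomials, a familiar source of small correlations (see [18]). We may assume that $\ell_n\le\log\log n$ for $n\ge3$.

Let $\mathcal M$ be the compact metrizable space of laws on $\{-1,1\}^{\mathbb Z}$ that are invariant under the shift and under a global change of sign. For $j\ge3$, let $\mathcal U_j$ consist of those $\nu\in\mathcal M$ for which, for some $n\ge j$, independent sequences $Z,Z'$ with law $\nu$ satisfy

$$P\Big(\max\Big(\Big|\sum_{k=1}^nZ_kZ_k'\Big|,\Big|\sum_{k=1}^nZ_k\Big|\Big)>\frac{\ell_n\sqrt n}2\Big)<n^{-j}.\tag{13}$$

The set $\mathcal U_j$ is open. We show that it is dense.

Fix a neighbourhood of some $\nu\in\mathcal M$. Periodic orbit measures are dense among stationary laws [19]. Hence there are arbitrarily long words $w=(w_0,\dots,w_{m-1})$ whose frequencies of patterns of a prescribed length are as close to $\nu$ as desired. We can therefore fix $w$ so that every stationary, sign-symmetric concatenation of blocks $\pm w$, with uniform phase, has its law in the neighbourhood.

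Let $r>j$ be odd and let $q$ be a large prime. Let $F(s)=\prod_{i=1}^r(s-b_i)$, where the $b_i$ are independent and uniform in $\mathbb F_q$. Let $c_s$ be the Legendre symbol of $F(s)$, with zeros replaced by $1$, multiplied by a single independent fair sign. The sequence $(c_s)_{s\in\mathbb Z}$ is stationary, symmetric and $q$-periodic. With $\Theta$ independent and uniform on $\{0,\dots,m-1\}$, put

$$Z_k=w_uc_s\qquad\text{when }k+\Theta=ms+u,\quad 0\le u<m .$$

The law of $Z$ lies in the chosen neighbourhood.

Take $n=mq$ and split the indices into residue classes modulo $m$. Then $\sum_{k\le n}Z_kZ_k'$ is a sum of $m$ terms of the form $\pm\sum_{s\in\mathbb F_q}c_sc_{s+h}'$ with $|h|\le1$. Similarly, $\sum_{k\le n}Z_k$ is a sum of $m$ terms $\pm\sum_sc_s$.

By Weil's bound [20, Theorem 5.41], the sum of the Legendre symbols of a monic nonsquare polynomial of degree $D$ is at most $(D-1)\sqrt q$ in absolute value. The polynomial $F$ is not a square, since $r$ is odd. The product $F(s)F'(s+h)$, where $F'$ is the independent copy of $F$, is a square only if its $2r$ independent roots coincide in pairs. This has probability at most $(2r)!\,q^{-r}$. Replacing zeros by $1$ affects at most $2r$ summands.

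Thus both sums in (13) are at most $4rm\sqrt q=4r\sqrt{mn}$ in absolute value, except with probability $3(2r)!\,q^{-r}$. For large $q$ this gives (13), so $\mathcal U_j$ is dense.

The weakly mixing laws form a $G_\delta$ subset of $\mathcal M$, because ergodicity is a $G_\delta$ condition and $\nu$ is weakly mixing exactly when $\nu\otimes\nu$ is ergodic. They are also dense. To see this, mix $\nu$ with a small amount of the fair coin law, and take the Markov chain of order $l$ with the same $(l+1)$-dimensional marginals. This chain is symmetric and has positive transition probabilities.

By Baire's theorem, some weakly mixing $\nu$ belongs to every $\mathcal U_j$. Let $n_j\ge j$ be as in (13). Since $\sum_jp_{n_j}^2n_j^{-j}<\infty$, almost surely the following holds for $n=n_j$ and all large $j$: every column mean, and every $\langle X^{(i)},X^{(i')}\rangle/n$ with $i\ne i'$, is at most $s=\ell_n/(2\sqrt n)\le1/2$ in absolute value. Then

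$$\tilde L_n\le s,\qquad L_n\le\frac{s+s^2}{1-s^2}\le2s .$$

Finally, $\nu$ has zero entropy by Theorem 3, applied with $p_n=n+1$, and Corollary 1(ii). □

## 5. Examples

**Example 1 (compressed sensing).** The mutual incoherence condition $(2k-1)\tilde L_n<1$ guarantees the recovery of $k$-sparse signals; see [3,6]. Let the columns be independent copies of any standardized stationary α-mixing sequence, with $p\to\infty$ and $\log p=o(n)$. By Corollary 1, for each $0<c<\sigma$, with probability tending to one this condition forces

$$k<\frac12+\frac1{4c}\sqrt{\frac n{\log p}} .$$

Since $\sigma\ge1$, no such design improves on the Gaussian one to first order under this criterion, however slowly it mixes. In polynomial dimension, the design of Theorem 4 satisfies the condition for all $k\le\sqrt n/(2\ell_n)$, almost surely for $n=n_j$ and large $j$.

**Example 2 (the constant $2\sigma_\Pi$).** Fix $s\in(0,1)$ and an integer $m\ge1$, and let $p_n\asymp n^\tau$ with $\tau>0$. We construct a sequence satisfying Assumption 1, with $\sigma_\Pi=s$, for which

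$$\liminf_{n\to\infty}\sqrt{n/\log p_n}\,L_n\le2s+8/\sqrt m\quad a.s.\tag{14}$$

Take $Z$ from the proof of Theorem 4, and put $\hat Z_k=Z_{\lceil(k+\Theta)/m\rceil}$, with $\Theta$ independent and uniform on $\{0,\dots,m-1\}$. This sequence is stationary and ergodic and has zero entropy. With independent standard normal variables $\eta_k$, set

$$G_k=\beta(\eta_k-\eta_{k-1}),\qquad X_k=G_k+b\hat Z_k,\qquad \beta^2=s/\sqrt6,\quad b^2=1-2\beta^2 .$$

By Lemma 1(iii), $X^\circ=G$, so $\sigma_\Pi^2=6\beta^4=s^2$.

Let $n=mn_j$. The following estimates hold for all columns, or all pairs of columns, with probability tending to one. Split the indices into residue classes modulo $m$ and use stationarity and (13). This shows that $\langle\hat Z,\hat Z'\rangle$ and $\sum_{k\le n}\hat Z_k$ are $O(\sqrt n\log\log n)$.

For fixed $u\in\mathbb R^n$, the variable $\langle G,u\rangle$ is centered normal with variance $\beta^2\sum_{k=0}^n(u_k-u_{k+1})^2$, where $u_0=u_{n+1}=0$. For $u=\hat Z$ or $u=\hat Z'$, this is at most $\beta^2(4n/m+2)$. For $u=G'$, it is $(s^2+o(1))n$, by Bernstein's inequality applied to residue classes modulo three. In the same way, $\|x\|^2=(1+o(1))n$ and $n\bar x^2=O((\log\log n)^2)$.

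A standard normal variable exceeds $2\sqrt{\log p}$ in absolute value with probability $o(p^{-2})$. A union bound therefore gives

$$\sqrt{n/\log p}\,L_n\le2s+8b\beta/\sqrt m+o(1)$$

with probability tending to one along $n=mn_j$. This implies (14).

**Example 3 (the second moment).** Let the entries be i.i.d. and symmetric, with $P(|X_0|>u)=u^{-r}$ for $u\ge1$, where $1<r<2$. Let $p_n\asymp n^\tau$ with $0<\tau<(2-r)/4$.

For $1<r'<r$, the von Bahr–Esseen inequality [21] gives $E|\langle x,y\rangle|^{r'}=O(n)$ and $E|n\bar x|^{r'}=O(n)$. The largest numerator in $L_n$ is therefore $O_P((np^2)^{1/r'})$. For any $\varepsilon>0$, with probability tending to one every column contains a negative entry and an entry larger than $n^{1/r-\varepsilon}$. On that event every denominator is at least $n^{2/r-2\varepsilon}/2$.

Hence $L_n=O_P(n^{(2\tau-1)/r+\varepsilon})$ for every $\varepsilon>0$, and $\sqrt n\,L_n\to0$ in probability. No moment of order below two can replace the finite variance in Theorem 3.

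**Example 4 (the dimension).** For i.i.d. standard normal entries and $\log p_n/n\to b\in(0,\infty)$, Cai and Jiang [22] proved that $L_n\to\sqrt{1-e^{-4b}}$ in probability. This limit is smaller than $2\sqrt b$. Thus $\log p_n=o(n)$ cannot be relaxed to $\log p_n=O(n)$ in Theorem 3.
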